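# Multi-UAV Routing with Travel Costs and Delays: Whittle Indices for Two-State and Refresh Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Le Ny, Dahleh and Feron proved that a two-state Markov site, observed exactly but only when visited, is Whittle indexable if vehicles move instantly and at no cost. We extend their theorem to trips that have a cost and a random duration, both depending only on the destination, and that cannot be aborted. We also allow any finite or countable number of states with bounded nonnegative rewards, provided that the transition matrix has the form $s\,\mathrm{Id}+(1-s)\mathbf 1\pi$, as every two-state matrix does. Indexability holds for every discount factor and for both signs of $s$. It holds at every information state that can follow a visit and, for an unvisited two-state site, at every prior. The indices are obtained from explicit scalar equations, which we solve for positively correlated two-state sites. Counterexamples show that the theorem does not extend to missed detections, nor to arbitrary priors on three states.

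**Contents.** 1 Introduction. 2 Problem Formulation. 3 Restless Bandits. 4 Non-Indexability of Two Neighboring Models. 5 Indexability and Computation of Whittle's Indices. 6 Conclusion.

## 1 Introduction

An unmanned aerial vehicle (UAV) that monitors several sites spends fuel and time moving between them, and the sites keep changing while it flies. It may then pay to remain at a site that has just become unproductive, or to delay a trip until it is likely to lead to a long stay. A priority rule for such vehicles should account for both effects.

We study $M$ vehicles serving $N>M$ sites, which evolve as independent Markov chains. A vehicle at a site sees its state and collects a reward depending on that state. Nothing is seen at the other sites. Le Ny, Dahleh and Feron [LDF07] treated this problem for two-state sites and free, instantaneous movement, within Whittle's restless bandit framework [Whi88]. Their main result, Theorem 5.5, states that each site is indexable and gives its index. Liu and Zhao [LZ10] obtained this independently and also treated the average reward.

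Later work has considered noisy observations of two states, under conditions on the parameters [MMG16, LWZ21], and larger state spaces. For an arbitrary finite chain, Liu [Liu21] proved indexability for discount factors at most $1/2$ and proposed an approximate index. Liu and Jia [LJ26] refined the approximation and analyzed its convergence assuming indexability. Meshram, Krishna and Kaza [MKK26] gave sufficient conditions for three states, which couple the discount factor to the transition matrices. Movement is free in all these models.

Switching penalties are well understood for classical bandits, whose state is frozen while they are passive. Asawa and Teneketzis [AT96] introduced an index for that case. Niño-Mora [NM21] computes it as a Whittle index, and has also proposed index policies for restless bandits with switching penalties [NM05]. Closest to our setting, Guha, Munagala and Shi [GMS10] gave a 2-approximation for monotone bandits with switching costs. It uses a policy different from Whittle's.

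Our main result is Theorem 5.8. It proves indexability, for every discount factor, with an arbitrary set-up cost $c\ge 0$ and an arbitrary travel time distribution. It covers all *refresh chains*, defined in (1), with bounded nonnegative rewards, on the information states described in Section 2. The theorem of [LDF07] is the case of two states, zero cost and zero delay. To our knowledge the result is new already for two states with a positive set-up cost.

Three devices come from earlier work: recording in the state whether a site is set up [AT96, NM21], handling a random delay through its generating function [NM21], and describing a policy by the waiting time after each observation [LDF07, LZ10, GMS10]. The additional step here is to reduce the single-site problem to one convex function of the subsidy. Bounds on its slope then settle every comparison between actions.

Sections 2 and 3 give the model and its relaxation. Section 4 presents two counterexamples that explain our assumptions. Section 5 proves the theorem and derives the indices.

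## 2 Problem Formulation

We describe one site. Its parameters may differ from those of the other sites, except for the discount factor $\alpha\in(0,1)$.

The state lies in a finite or countable set $X$. Whether or not a vehicle is present, it evolves according to a stochastic matrix of the form

$$P(x,y)=s\,\mathbb 1\{x=y\}+(1-s)\pi(y),\qquad -1\le s\le 1, \tag{1}$$

where $\pi$ is a probability vector. We call this a *refresh chain*. For $s\ge0$, the state is kept with probability $s$ and otherwise redrawn from $\pi$. For $s<0$, nonnegativity of $P$ forces $X$ to be finite.

Every chain on two states $\{s_1,s_2\}$ has this form, with $s=P_{11}-P_{21}$ and $\pi(s_1)=I:=P_{21}/(1-s)$. If $s=1$, we take $I=0$.

An inspection reveals the current state $x$ and earns $r(x)$, where $r\ge0$ is bounded. Decisions are taken in two situations.

* The site is *occupied* if it was inspected in the previous period. The active action inspects it again at no cost. The passive action releases the vehicle, and the site becomes vacant.
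* At a *vacant* site, the passive action does nothing. The active action, taken at time $t$, dispatches a vehicle at cost $c\ge0$. This vehicle is committed during periods $t,\dots,t+T$ and makes its first inspection at $t+T$. All these periods count as active.

The travel times are copies of a random variable $T$ with values in $\{0,1,2,\dots\}$, independent of each other and of the chains. All sites are initially vacant. The goal is to maximize the expected discounted rewards minus costs, with exactly $M$ sites active in each period.

Consider the beliefs

$$\nu_{x,\theta}=\pi+\theta(\delta_x-\pi),\qquad x\in X,\quad \min\{s,0\}\le\theta\le1. \tag{2}$$

Since $\nu_{x,\theta}P=\nu_{x,s\theta}$, the belief $n$ periods after observing $x$ is $\nu_{x,s^n}$. We let $\mathcal Z$ be the set of the following *decision states*:

* the vacant states $(x,\theta)$, with belief (2);
* the occupied states $x$, where $x$ is the last observation.

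Whatever the prior, every decision after the first inspection is taken at a state of $\mathcal Z$. The beliefs (2) also include the stationary prior $\pi$. When $|X|=2$, they include every prior.

## 3 Restless Bandits

Following Whittle, we drop the constraint on the number of active sites and pay a subsidy $\lambda\in\mathbb R$ for each passive period. The sites then decouple. The sum of their optimal values, minus $\lambda(N-M)/(1-\alpha)$, is an upper bound for the original problem.

For one site, let $V(\nu)$ be the optimal value when it is vacant with belief $\nu$, and $W(x)$ the value in the occupied state $x$. Let $U(x)$ be the value from an inspection that finds $x$, including its reward. These bounded functions satisfy

$$\begin{aligned}
U(x)&=r(x)+\alpha W(x),\\
W(x)&=\max\{PU(x),\ \lambda+\alpha V(\delta_xP^2)\},\\
V(\nu)&=\max\{-c+E[\alpha^T\nu P^TU],\ \lambda+\alpha V(\nu P)\}.
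\end{aligned} \tag{3}$$

We call a decision state *passive* at $\lambda$ if the passive action attains the maximum, and *active* otherwise.

**Definition 3.1.** The site is *indexable on $\mathcal Z$* if the set of passive states increases from $\emptyset$ to $\mathcal Z$ as $\lambda$ increases. The *Whittle index* of a state is then the least subsidy at which it is passive.

The index policy lets committed vehicles finish their trips. It assigns the other vehicles to the remaining sites of largest index.

## 4 Non-Indexability of Two Neighboring Models

In this section we subtract $\lambda/(1-\alpha)$ from all values. A passive period then earns nothing, and an active period is charged $\lambda$. Both examples have $\alpha=4/5$ and $T=0$.

### 4.1 Missed Detections

Take two states, with $P_{11}=1$ and a small $P_{21}=\eta>0$. Suppose that an inspection in state $s_1$ produces a detection, worth $2$, with probability only $1/2$. No detection occurs in $s_2$, and the vehicle observes only whether a detection occurs. Let $p$ denote the probability of $s_1$, and set

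$$p_\eta=0.4-1.16\,\eta,\qquad c=0.3-8.72\,\eta,\qquad \lambda=0.5+\mu\eta,\quad \mu=\pm0.1.$$

We show that, for small $\eta$, the vacant state $p_\eta$ is passive at the smaller subsidy and active at the larger one.

Without observation, $p$ moves to $fp=p+\eta(1-p)$. After a failed inspection it moves to $\varphi p=(p/2+\eta(1-p))/(1-p/2)$. After a detection it is optimal to stay forever. With $g(p)=p(3-2\lambda)-\lambda$, the value $u(p)$ of inspecting therefore satisfies

$$u(p)=g(p)+\alpha(1-p/2)\max\{u(\varphi p),\alpha V(f\varphi p)\},\qquad V(p)=\sup_{j\ge0}\alpha^j\big(u(f^jp)-c\big)^+.$$

For $\eta=0$ these equations give $u^0(p)=2p-1/2$ on $[0,0.4]$. A transition occurs by time $t$ with probability at most $\eta t$, so $u=u^0+O(\eta)$ uniformly.

Hence, for small $\eta$, we have $u<0$ on $[0,0.2]$ and $u<c$ on $[0,0.35]$. Since $fp\le p+\eta$, it follows that $V=O(\alpha^{0.05/\eta})=o(\eta)$ on $[0,0.3]$. For $p$ near $0.4$, $\varphi p$ is near $1/4$ and $\varphi^2p$ is near $1/7$. Two applications of the equation for $u$ give

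$$u(p)=g(p)+\alpha(1-p/2)\,g(\varphi p)^+ +o(\eta).$$

Expanding at $f^jp_\eta=0.4+(0.6j-1.16)\eta+o(\eta)$, we find that the value of dispatching after $j$ periods, divided by $\eta$, tends to

$$0.8^j\max\{6.4+1.2j-1.8\mu,\ \ 6.2+1.8j-2.76\mu\}.$$

These normalized values are $O((1+j)\,0.8^j)$ uniformly in $\eta$, because $u^0$ is Lipschitz and $u^0(0.4)=0.3$. So the limit commutes with the supremum over $j$. Among $j\ge1$, the best limit is at $j=1$:

| | dispatch now | wait one period |
|---|---|---|
| $\mu=-0.1$ | $6.58$ | $6.6208$ |
| $\mu=+0.1$ | $6.22$ | $6.1792$ |

Thus indexability fails for all small $\eta$. The later trip is the one that tolerates a failed inspection, so waiting uses more vehicle time than dispatching at once.

### 4.2 Arbitrary Priors on Three States

Return to exact observations, with $c=0$. Take $X=\{1,2,3\}$, $s=1/2$, $\pi=\delta_2$ and $\varepsilon=0.001$. Let $r=(0,\,1,\,3.4+0.6\varepsilon)$. The prior $\nu=(0.8,\,0,\,0.2)$ is not of the form (2). Write $u=U-\lambda/(1-\alpha)$.

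At $\lambda=1$ we have $u=(-1,\,0,\,4+\varepsilon)$. Dispatching after $j$ periods is worth $0.4^j\varepsilon/5$, so $\nu$ is active.

At $\lambda=1-\varepsilon$ we have $u(2)=5\varepsilon$, $u(3)=4+6\varepsilon$, and

$$u(1)=-1+\varepsilon+\sup_{n\ge1}0.8^n\big(5\varepsilon+2^{-n}(u(1)-5\varepsilon)\big).$$

Since $u(1)\le u(2)$, this gives $u(1)-5\varepsilon\le-1$. The terms with $n\le7$ are then negative, and the others are below $\varepsilon$. So $u(1)\le-1+2\varepsilon$ and $\nu u\le2.8\varepsilon$. Waiting one period is worth $0.4\,\nu u+2\varepsilon>\nu u$. Hence $\nu$ is passive at the smaller subsidy, and the restriction to $\mathcal Z$ cannot be dropped.

## 5 Indexability and Computation of Whittle's Indices

### 5.1 Preliminaries

Set

$$\beta=\alpha s,\qquad a=E\,\alpha^T,\qquad b=E\,\beta^T,$$

with $0^0=1$, so that $|b|\le a\le1$ and $a>0$. With the convention $\alpha^\infty=\beta^\infty=0$, define for $1\le j\le\infty$

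$$[j]=\frac{1-\alpha^j}{1-\alpha},\qquad A_j=\frac{1-a\alpha^j}{1-\alpha},\qquad B_j=\frac{s(1-b\beta^j)}{1-\beta}.$$

We split $U$ into a mean and a deviation, and introduce

$$\rho=(1-\alpha)\,\pi U,\qquad \Delta=U-\pi U,\qquad G=a\rho-\lambda-(1-\alpha)c .$$

All three depend on $\lambda$. The form (1) enters through the identity $P\Delta=s\Delta$.

Let $\nu$ be a belief and $z=\nu\Delta$. Measured from $\lambda/(1-\alpha)$, the value of inspecting with a vehicle already present is $S(z)$, and the value of dispatching one after $j$ passive periods is $v_j(z)$, where

$$S(z)=\frac{\rho-\lambda}{1-\alpha}+z,\qquad v_j(z)=\alpha^j\Big(\frac{G}{1-\alpha}+bs^jz\Big),\qquad v_\infty=0. \tag{4}$$

We have $z=\theta\Delta(x)$ at the vacant state $(x,\theta)$, and $z=s\Delta(x)$ at the occupied state $x$. Since $v_j\to v_\infty$, maxima over $j\le\infty$ are attained.

At an occupied state, *option* $0$ is to stay. Option $j\in\{1,\dots,\infty\}$ is to be passive for $j$ periods and then dispatch. Equation (3) says that $\Delta(x)$ is a fixed point of $\max_j\Phi_j$, where

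$$\Phi_j(d)=r(x)+\frac{\alpha\lambda-\rho}{1-\alpha}+\alpha\begin{cases}S(sd),&j=0,\\ v_j(sd),&j\ge1.\end{cases}$$

Each $\Phi_j$ is affine with slope less than $1$. Its fixed point is

$$\Delta_0(x)=\frac{r(x)-\rho}{1-\beta},\qquad 
\Delta_j(x)=\frac{r(x)+\alpha[j]\lambda-A_{j+1}\rho-\alpha^{j+1}c}{1-b\beta^{j+1}}\quad(j\ge1), \tag{5}$$

and

$$\Phi_j(d)-d\ \text{ has the sign of }\ \Delta_j(x)-d. \tag{6}$$

**Lemma 5.1.** *We have $\Delta(x)=\max_j\Delta_j(x)$, and option $j$ is optimal at $x$ exactly when it attains this maximum. The number $\rho=\rho(\lambda)$ is the unique solution of*

$$\sum_{x\in X}\pi(x)\max_{0\le j\le\infty}\Delta_j(x)=0. \tag{7}$$

*The function $\rho$ is convex, with slopes in $[0,\alpha]$. On an open interval where every state has an optimal option in $\{0,1\}$, its slopes are at most $\alpha/A_2<1/2$.*

*Proof.* The first assertion follows from (6). Equation (7) is $\pi\Delta=0$, and its left side is strictly decreasing in $\rho$.

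Given a rule $\psi$ assigning an option to each state, let $\rho_\psi(\lambda)$ solve $\sum_x\pi(x)\Delta_{\psi(x)}(x)=0$. Then $\rho_\psi\le\rho$, with equality when $\psi$ is optimal. By (5), $\rho_\psi$ is affine. Its slope is a weighted average of the numbers $q_{\psi(x)}$, where $q_0=0$ and $q_j=\alpha[j]/A_{j+1}$. Since $A_{j+1}\ge[j+1]$, we have $q_j\le\alpha$ and $q_1\le\alpha/(1+\alpha)$. □

Below, primes denote right derivatives in $\lambda$. By the lemma, $G'\le\alpha-1$. So $G$ has a unique zero $\lambda_0$, and is positive exactly to its left.

**Lemma 5.2.**

1. *We have $\rho\ge\max\{0,\alpha\lambda\}$ and $G\le\rho-\lambda$.*
2. *For every $x$, $v_0(s\Delta(x))\le S(s\Delta(x))$.*
3. *If $\lambda\le\lambda_0$, then $\Delta(x)$ has the sign of $r(x)-\rho$.*
4. *For every belief $\nu$, both $S(\nu\Delta)$ and $v_0(\nu\Delta)$ are continuous in $\lambda$, with slopes at most $-1$.*

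*Proof.* Staying forever gives $U\ge0$, and leaving forever gives $U\ge\alpha\lambda/(1-\alpha)$. This proves 1.

Since $r\ge0$, (3) gives $U\ge\alpha PU$. Iterating, $PU\ge E[\alpha^TP^{T+1}U]$, which implies 2.

If $G\ge0$, part 1 gives $S(0)\ge v_j(0)$ for all $j$. Hence $\max_j\Phi_j(0)=r(x)-\rho$, and 3 follows from (6).

Finally, $U(x)$ is a supremum over policies of affine functions of $\lambda$. Their slopes lie in $[0,\alpha/(1-\alpha)]$, because the first period is active. Subtracting $\lambda/(1-\alpha)$ gives 4. □

For a vacant state $(x,\theta)$, define

$$K=G+(1-\alpha)b\theta\Delta(x),\qquad L=G+(1-\beta)b\theta\Delta(x),\qquad L_j=G+(1-\beta)b\theta\Delta_j(x). \tag{8}$$

For an occupied state $x$ and $1\le j\le\infty$, define

$$H_j=B_j\,r(x)+(A_j-B_j)\rho+\alpha^jc-[j]\lambda. \tag{9}$$

**Lemma 5.3.** *An occupied state is active if and only if $H_j>0$ for all $1\le j\le\infty$. For $\lambda\ge\lambda_0$, a vacant state is active if and only if $K>0$. For $\lambda\le\lambda_0$, it is active if and only if $L>0$.*

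*Proof.* The occupied state $x$ is active exactly when $\Delta_j(x)<\Delta_0(x)$ for all $j\ge1$. By (6), this means $S(s\Delta_0(x))-v_j(s\Delta_0(x))>0$. Expanding this difference gives $H_j$.

At a vacant state, $v_0-v_1=L$ and $v_0-v_\infty=K/(1-\alpha)$. In general,

$$v_0-v_j=[j]\Big(G+\frac{1-\beta^j}{[j]}\,b\theta\Delta(x)\Big),\qquad 1-\alpha\le\frac{1-\beta^j}{[j]}\le1-\beta,$$

where the bounds use $|\beta|\le\alpha$. So the state is active exactly when both $K$ and $L$ are positive. If $G\le0$, then $K>0$ implies $L\ge K$. If $G\ge0$, then $L>0$ implies $K>0$, since $K$ is a convex combination of $G$ and $L$ with positive weight on $L$. □

We must show that a passive state remains passive as $\lambda$ increases. By Lemma 5.2, $K$ is strictly decreasing. For a vacant state, it therefore suffices to find a decreasing function on $(-\infty,\lambda_0]$ that is positive exactly where $L$ is.

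### 5.2 Case $s\ge0$

Here $b\ge0$ and $0\le\theta\le1$. Let $k=k(\theta)$ be the least integer $k\ge0$ such that $s^{k+1}\le\theta$, with $k=\infty$ if there is none.

**Lemma 5.4.** *For $\lambda\le\lambda_0$, we have $L>0$ if and only if $\max\{L_0,L_k\}>0$. Both $L_0$ and $L_k$ have slopes at most $\alpha-1$ on $\mathbb R$.*

*Proof.* If $b\theta=0$, all these functions equal $G$. Assume $b\theta>0$. Then $L=\max_jL_j$, which gives one implication.

Conversely, let $G\ge0$ and $L>0$. We use the identity

$$v_j(sd)-v_{j+1}(sd)=\alpha^j\big(G+(1-\beta)bs^{j+1}d\big). \tag{10}$$

Suppose first that $k=0$, and take $d=\Delta(x)$. Since $s^{j+1}\le\theta$, the bracket in (10) lies between $G$ and $L$. So $v_j\le v_0\le S$ for all $j$, by Lemma 5.2. Option $0$ is optimal, and $L_0=L>0$.

Suppose next that $k\ge1$, and take $d=-G/((1-\beta)b\theta)$. Then $L>0$ means $\Delta(x)>d$, and $L_j>0$ means $\Delta_j(x)>d$. The bracket in (10) equals $G(1-s^{j+1}/\theta)$. It is nonpositive for $j<k$ and nonnegative for $j\ge k$. Hence

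$$\max_j\Phi_j(d)=\max\{\Phi_0(d),\Phi_k(d)\}.$$

By (6) the left side exceeds $d$. Applying (6) again, $L_0>0$ or $L_k>0$.

For the slopes, put $\kappa=-G'=1-a\rho'\ge1-\alpha$. Then $L_0'=-\kappa-b\theta\rho'\le\alpha-1$. If $k\ge1$, the inequality $\rho'\ge1-\kappa$ gives

$$(1-b\beta^{k+1})\Delta_k'=\frac{\alpha-\rho'-\alpha^{k+1}\kappa}{1-\alpha}\le\kappa[k+1]-1.$$

Moreover, $\theta\le s^i$ for every integer $0\le i\le k$. Consequently

$$(1-\beta)b\theta[k+1]\le(1-\beta)b\sum_{i=0}^k\beta^i\le1-b\beta^{k+1}.$$

Let $w\in[0,1]$ be the ratio of the left side to the right side. We obtain

$$L_k'\le-(1-w)\kappa-\frac{w}{[k+1]}\le\alpha-1.\qquad\square$$

**Lemma 5.5.** *An occupied state that is passive at $\lambda_1$ is passive at every $\lambda_2>\lambda_1$.*

*Proof.* We have

$$A_j=E\sum_{0\le i<j+T}\alpha^i,\qquad B_j=E\sum_{0\le i<j+T}\alpha^is^{i+1}.$$

Thus $B_j\ge s$ and $A_j-B_j\ge1-s$, so the first three terms of (9) are nonnegative. Choose $j$ with $H_j(\lambda_1)\le0$. Necessarily $\lambda_1\ge0$.

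If $\lambda_1>0$, then $\rho(\lambda_1)\ge\alpha\lambda_1$ gives

$$\rho(\lambda_2)\le\rho(\lambda_1)+\alpha(\lambda_2-\lambda_1)\le\frac{\lambda_2}{\lambda_1}\rho(\lambda_1).$$

Therefore $H_j(\lambda_2)\le(\lambda_2/\lambda_1)H_j(\lambda_1)\le0$.

If $\lambda_1=0$, then $s\,r(x)=(1-s)\rho(0)=0$. Since

$$H_\infty=\frac{s\,r(x)}{1-\beta}+\frac{(1-s)\rho}{(1-\alpha)(1-\beta)}-\frac{\lambda}{1-\alpha},$$

we get $H_\infty(0)=0$ and $H_\infty'\le-1$. Hence $H_\infty(\lambda_2)<0$. □

### 5.3 Case $s<0$

Now $X$ is finite, and $b$ and $\theta$ may have either sign. Fix $x$ and put $z=s\Delta(x)$. For finite $j\ge1$, (4) and parts 1 and 2 of Lemma 5.2 give

$$\begin{aligned}
v_j(z)&\le\alpha^jS(z)&&\text{if } bz\ge0\ \text{ or }\ z\ge0,\\
v_j(z)&\le\alpha^{j-1}v_1(z)&&\text{if } bz<0.
\end{aligned} \tag{11}$$

Indeed, if $bz\ge0$ then $v_j\le\alpha^jv_0\le\alpha^jS$. If $z\ge0$, use $bs^jz\le z$ and $G\le\rho-\lambda$. If $bz<0$, use $s^jbz\le sbz$.

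It follows from (11) that every state has an optimal option in $\{0,1,\infty\}$.

**Lemma 5.6.** *On $(-\infty,\lambda_0]$, the function $L_0$ is strictly decreasing, and the following hold.*

1. *If $b\theta\ge0$, then $L>0$ if and only if $L_0>0$.*
2. *If $b\theta<0$, then $L=\min\{L_0,L_1\}$ and $L_1$ is strictly decreasing.*

*Proof.* When $G>0$, one of $v_1(z)$ and $v_2(z)$ is positive for every $z$, so option $\infty$ is never optimal. Thus $\Delta=\max\{\Delta_0,\Delta_1\}$ for $\lambda<\lambda_0$, and also at $\lambda_0$ by continuity. By Lemma 5.1, $\rho'\le\alpha/A_2<1/2$ for $\lambda<\lambda_0$. Hence

$$L_0'=-1+(a-b\theta)\rho'<0,\qquad (1-b\beta^2)\Delta_1'=\alpha-A_2\rho'\ge0.$$

If $b\theta<0$, this gives $L_1'\le G'<0$ and proves 2.

Part 1 is clear if $b\theta=0$, so let $b\theta>0$. If $\Delta(x)>0$, then $\Delta_0(x)>0$ by Lemma 5.2, and both $L$ and $L_0$ are positive. If $\Delta(x)\le0$, then $z\ge0$ and $S(z)\ge0$. By (11), option $0$ is optimal, so $L=L_0$. □

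**Lemma 5.7.** *An occupied state that is passive at $\lambda_1$ is passive at every $\lambda_2>\lambda_1$.*

*Proof.* Suppose that $x$ is active at $\lambda_2$. Let $\lambda^*$ be the largest point of $[\lambda_1,\lambda_2]$ at which it is passive. We have $S(s\Delta(x))>0$ at $\lambda_2$, and so also at $\lambda^*$ by Lemma 5.2.

At $\lambda^*$, staying is optimal by continuity, and it ties with some option $j\ge1$. Thus $S(z)=v_j(z)>0$ for $z=s\Delta(x)$. By (11), this requires $z<0$, $b>0$ and $v_1(z)=S(z)$. In particular $H_1(\lambda^*)=0$.

As functions of their argument, $S$ is increasing and $v_1$ is decreasing, since $b\beta<0$. They meet at a positive value, so $\max\{S,v_1\}$ is positive on all of $\mathbb R$. Hence option $\infty$ is optimal at no state. As $X$ is finite, this remains true near $\lambda^*$.

Lemma 5.1 now gives $\rho'\le\alpha/A_2$ near $\lambda^*$. Using $B_1<0$ and $A_2=1+\alpha A_1$, we find

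$$H_1'\le\frac{\alpha(A_1-B_1)}{A_2}-1=-\frac{1+\alpha B_1}{A_2}=-\frac{1-b\beta^2}{(1-\beta)A_2}<0.$$

So $x$ is passive just to the right of $\lambda^*$, a contradiction. □

### 5.4 Expression of the Indices

For a function $F$ of the subsidy, write $\Lambda[F]=\inf\{\lambda:F(\lambda)\le0\}$.

**Theorem 5.8.** *Consider a site as in Section 2, with any refresh chain (1), bounded reward $r\ge0$, set-up cost $c\ge0$, travel time $T$ and discount factor $\alpha\in(0,1)$. The site is indexable on $\mathcal Z$.*

*Let $\rho(\lambda)$ solve (7), let $\lambda_0$ solve $a\rho(\lambda_0)=\lambda_0+(1-\alpha)c$, and let $K$, $L_j$, $H_j$ be given by (8) and (9). The indices are as follows.*

1. *A vacant state $(x,\theta)$ with $b\theta\,(r(x)-\rho(\lambda_0))\ge0$ has index $\Lambda[K]\ge\lambda_0$.*

2. *A vacant state $(x,\theta)$ with $b\theta\,(r(x)-\rho(\lambda_0))\le0$ has index at most $\lambda_0$, equal to*
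$$\begin{cases}\max\{\Lambda[L_0],\Lambda[L_{k(\theta)}]\}&\text{if } s\ge0,\\ \Lambda[L_0]&\text{if } s<0,\ b\theta\ge0,\\ \min\{\Lambda[L_0],\Lambda[L_1]\}&\text{if } s<0,\ b\theta<0.\end{cases}$$

3. *An occupied state $x$ has index $\min_{1\le j\le\infty}\Lambda[H_j]$. If $s\ge0$ and this index is at least $\lambda_0$, it equals*
$$s\,r(x)+(1-s)\sum_y\pi(y)\Big(r(y)+\frac{\beta}{1-\beta}\big(r(y)-r(x)\big)^+\Big). \tag{12}$$

*Proof.* Lemmas 5.3–5.7 show that the passive set increases with $\lambda$. Every state is passive when $\lambda\ge\sup r$. As $\lambda\to-\infty$, $U$ stays bounded, so $L$ and the $H_j$ tend to $+\infty$ uniformly and every state is active. This proves indexability.

At $\lambda_0$, both $K$ and $L$ have the sign of $b\theta(r(x)-\rho(\lambda_0))$, by Lemma 5.2. Parts 1 and 2 then follow from Lemmas 5.3, 5.4 and 5.6. The first formula of part 3 follows from Lemma 5.3.

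It remains to prove (12). If $s\ge0$ and $G\le0$, then (4) and Lemma 5.2 give, for every $y$ and $z=s\Delta(y)$,

$$v_j(z)\le\alpha^j\max\{v_0(z),0\}\le\alpha^j\max\{S(z),0\}.$$

Therefore

$$\Delta=\max\{\Delta_0,\Delta_\infty\}\qquad(s\ge0,\ \lambda\ge\lambda_0). \tag{13}$$

At the index of $x$, staying ties with leaving, and the same inequality forces $S(s\Delta(x))=0$. So $\Delta(x)=\Delta_0(x)=\Delta_\infty(x)$. By (5) and (13),

$$\Delta(y)-\Delta(x)=r(y)-r(x)+\frac{\beta}{1-\beta}\big(r(y)-r(x)\big)^+.$$

Averaging over $\pi$ determines $\Delta(x)$. Finally, $S(s\Delta(x))=0$ and $\rho=r(x)-(1-\beta)\Delta(x)$ give $\lambda=r(x)-(1-s)\Delta(x)$, which is (12). □

*Remark.* Each $L_j$ and $H_j$ is affine in $(\lambda,\rho)$. Its zeros are found by intersecting a line with the convex curve (7), so no dynamic program over beliefs is needed. The travel time enters only through the two numbers $a$ and $b$. For $s<0$, the maximum in (7) can be restricted to $j\in\{0,1,\infty\}$, and the curve has finitely many linear pieces.

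For positively correlated two-state sites, the equations can be solved explicitly.

**Corollary 5.9.** *Let $X=\{s_1,s_2\}$, $r(s_1)=R>0$, $r(s_2)=0$ and $P_{11}>P_{21}$. The occupied states $s_1$ and $s_2$ have indices, respectively,*

$$P_{11}R\qquad\text{and}\qquad\min_{1\le j\le\infty}\frac{(A_j-B_j)IR+\alpha^jc}{[j]}.$$

*For a vacant site that is in $s_1$ with probability $p$, put $\hat p=I+(b/a)(p-I)$ and $\gamma=(1-\alpha)c$. Its index is as follows.*

* *If $p\ge I$:*
$$\max\left\{\frac{a\hat pR-c}{A_1},\ \ \frac{a\hat pR-(1-\alpha P_{11})c}{(1-\alpha P_{11})A_1+a\alpha\hat p},\ \ aR\Big(I+\frac{1-\alpha}{1-\beta}(\hat p-I)\Big)-\gamma\right\}.$$

* *If $p<I$ and $p\le P_{21}$: $\ a\hat pR-\gamma$.*

* *If $P_{21}<p<I$:*
$$\max\left\{a\hat pR-\gamma,\ \ \frac{D(aR-\gamma)-a(1-\hat p)(A_{k+1}R+\alpha^{k+1}c)}{D-a(1-\hat p)\,\alpha[k]}\right\},$$
*where*
$$k=\Big\lceil\frac{\ln(1-p/I)}{\ln s}\Big\rceil-1,\qquad D=(1-I)A_{k+1}+I\,\frac{1-b\beta^{k+1}}{1-\beta}.$$

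*Proof.* By (5) and $\pi\Delta=0$, we have $\Delta(s_1)\ge0\ge\Delta(s_2)$. For $\lambda\le\lambda_0$ it follows that $v_j\le v_0\le S$ at $s_1$, the first inequality being strict for $j\ge1$ when $\lambda<\lambda_0$. So staying is optimal there, the index of the occupied state $s_1$ is at least $\lambda_0$, and (12) gives $P_{11}R$.

Since $B_j\ge0$, staying is optimal at $s_1$ whenever it is optimal at $s_2$. In that case $\rho=IR$. At the index of the occupied state $s_2$, all $H_j$ are nonnegative and one vanishes. This gives the second formula.

Let $p\ge I$. The index is the zero of $K$. By (13), an optimal rule after arrival is to inspect once, to stay until $s_2$ is seen, or to stay forever. The zero of $K$ is therefore the largest of the three ratios of discounted net reward to discounted active time. These are the ratios displayed.

Let $p<I$, so that $x=s_2$ and $\theta=1-p/I$. Then $k(\theta)=0$ exactly when $p\le P_{21}$, and otherwise $k(\theta)$ is the stated $k$. Put $y=(1-\beta)(U(s_1)-U(s_2))$. For $\lambda\le\lambda_0$, option $0$ is optimal at $s_1$, and hence

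$$\rho=R-(1-I)y,\qquad \Delta(s_2)=-\frac{Iy}{1-\beta},\qquad L=aR-\gamma-\lambda-a(1-\hat p)y.$$

The inequalities $\Delta(s_2)\ge\Delta_0(s_2)$ and, for $k\ge1$, $\Delta(s_2)\ge\Delta_k(s_2)$ become

$$y\le R,\qquad Dy\le A_{k+1}R+\alpha^{k+1}c-\alpha[k]\lambda.$$

At the index we have $L=\max\{L_0,L_k\}=0$, so one of these inequalities is tight. Eliminating $y$ through $L=0$ gives the stated expressions.

The last denominator is positive. Indeed, $a(1-\hat p)=a(1-I)+b\theta I$, while $a\alpha[k]<A_{k+1}$ and, as in the proof of Lemma 5.4, $b\theta\alpha[k]<(1-b\beta^{k+1})/(1-\beta)$. □

For $c=0$ and $T=0$ we have $a=b=1$ and $\hat p=p$. These expressions then reduce to cases 2 and 3 of [LDF07, Theorem 5.5], whose integer $k(p)$ is our $k-1$.

## 6 Conclusion

The indexability theorem of Le Ny, Dahleh and Feron remains true with destination-dependent set-up costs and random, uninterruptible travel times. It also extends to refresh chains with any number of states and bounded nonnegative rewards, on the decision states $\mathcal Z$. Neither extension restricts the discount factor. Section 4 shows that exact observation and the restriction on priors cannot simply be removed.

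We have proved no performance guarantee for the resulting index policy. Such a guarantee, and the treatment of travel times that depend on both ends of a trip, are left for future work.
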